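# A SHORT PROOF OF A NONSMOOTH OPTIMALITY THEOREM FOR ROBUST OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the Fritz John and Karush–Kuhn–Tucker conditions of Lee and Son for robust problems whose constraints are Lipschitz and regular in the decision variable, concave in the uncertain parameter, and upper semicontinuous together with their generalized gradients. The proof separates one convex set from the origin and needs no calculus of max functions. It applies in every Banach space if the uncertainty sets are convex and compact. For sequentially compact convex sets it needs a closedness property, which the original proof also uses and which is automatic in separable or reflexive spaces. An example shows that the original statement can fail without this property.

2020 *Mathematics Subject Classification.* 90C17, 90C46, 49J52.

*Key words and phrases.* robust optimization, multiplier rule, generalized gradient, separation theorem.

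## 1. Introduction

Let $f$ be a locally Lipschitz function on a real Banach space $X$, and let $g_i\colon X\times\mathcal V_i\to\mathbb R$, $i=1,\dots,m$, be constraint functions with nonempty uncertainty sets $\mathcal V_i$. The worst-case approach to uncertain data [2] leads to the problem

$$
\text{(RP)}\qquad \inf\{f(x)\mid g_i(x,v)\le 0\ \text{ for all } v\in\mathcal V_i,\ i=1,\dots,m\}.
$$

Although (RP) may have infinitely many constraints, concavity in $v$ makes it possible to write a multiplier rule with only one parameter from each $\mathcal V_i$. Jeyakumar, Li and Lee [8] obtained such a rule for continuously differentiable data, and Lee and Son [10, Theorem 3.3] extended it to Lipschitz data.

The proof in [10] passes through the functions $\psi_i=\max_v g_i(\cdot,v)$. It computes $\partial\psi_i$ from Clarke's version [4] of Danskin's theorem [7] and a minimax theorem. It then derives Clarke's multiplier rule [3] from Gordan's alternative and a second minimax argument, and applies the rule to the $\psi_i$. Recent work on related problems, such as [11], also proceeds by differentiating max functions.

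Our purpose is to show that all of these steps can be omitted. Danskin's theorem determines the rate of growth of $\psi_i$, whereas the multiplier rule needs only a sign. If a constraint holds at the start of a segment and fails at its end, then at its last zero on the segment it is active and has a nonnegative directional derivative. Both inequalities survive passage to the limit, and a single separation then gives the multipliers and the parameters together. From nonsmooth analysis we use only the basic description of the generalized gradient by its support function.

Separating the origin from the convex hull of the active gradients is an idea of John [9]; see [1] for infinite-dimensional multiplier rules of this type with differentiable data. The convexity argument in Lemma 2.1(i) is a condensed form of the one in [10]. Taking a limit of parameters is familiar from proofs of Danskin's theorem, and the last zero is a standard device for differential inequalities.

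One point in the statement in [10] needs correction. The proof given there relies on the weak\* closedness of certain sets $\Gamma_i$, but checks it only along sequences. Closedness does hold if the $\mathcal V_i$ are compact, or if $X$ is separable or reflexive. In the remaining case both it and the theorem can fail. We prove the full conclusion whenever the $\Gamma_i$ are closed, and hence in every case in which the original argument is valid.

Section 2 contains the assumptions and two properties of the sets $\Gamma_i$. The optimality theorem is proved in Section 3, and the counterexample is given in Section 4.

## 2. Preliminaries

### 2.1. Generalized gradients

If $h$ is Lipschitz with constant $L$ near $x\in X$, its *generalized directional derivative* and *generalized gradient* are

$$
h^0(x;d):=\limsup_{y\to x,\ t\to0+}\frac{h(y+td)-h(y)}{t},
$$

$$
\partial h(x):=\{\xi\in X^*\mid \langle\xi,d\rangle\le h^0(x;d)\ \text{ for all } d\in X\}.
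$$

By [5, Proposition 2.1.2], $\partial h(x)$ is a nonempty, convex, weak\* compact subset of the ball $B_L:=\{\xi\in X^*\mid\|\xi\|\le L\}$, and

$$
h^0(x;d)=\max\{\langle\xi,d\rangle\mid\xi\in\partial h(x)\}. \tag{1}
$$

The ball $B_L$ is weak\* compact by Alaoglu's theorem. We use the separation theorem in the following form: if $K\subset X^*$ is convex and weak\* closed and $0\notin K$, then some $d\in X$ satisfies $\langle\xi,d\rangle<0$ for all $\xi\in K$. The functional analysis used in the proofs can be found in [12, Chapter 3].

### 2.2. Gradients of active constraints

Fix a feasible point $x^*$ of (RP). Each $\mathcal V_i$ is a nonempty subset of a real vector space and carries a topology in which it is compact or sequentially compact. In either case, every sequence in $\mathcal V_i$ has a cluster point, and every upper semicontinuous real function on $\mathcal V_i$ attains its maximum. The symbols $g_i^0(x,v;d)$ and $\partial_xg_i(x,v)$ refer to the function $g_i(\cdot,v)$.

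**Assumptions.** As in [10], we require the following on $U\times\mathcal V_i$ for every $i$, where $U$ is an open neighbourhood of $x^*$.

- (A1) The function $g_i$ is jointly upper semicontinuous.
- (A2) The functions $g_i(\cdot,v)$ have a common Lipschitz constant $L$.
- (A3) For each $d\in X$, the right derivative of $t\mapsto g_i(x+td,v)$ at $0$ exists and equals $g_i^0(x,v;d)$.
- (A4) The map $\partial_xg_i$ is weak\* upper semicontinuous: $\{(x,v)\mid\partial_xg_i(x,v)\subset W\}$ is open for every weak\* open set $W\subset X^*$.

Taking $W=\{\xi\mid\langle\xi,d\rangle<c\}$ in (A4) and using (1), we see that

$$
(x,v)\mapsto g_i^0(x,v;d)\ \text{ is upper semicontinuous for each } d\in X. \tag{2}
$$

For $i=1,\dots,m$, define the possibly empty set

$$
\Gamma_i:=\bigcup\{\partial_xg_i(x^*,v)\mid v\in\mathcal V_i,\ g_i(x^*,v)=0\}\subset B_L .
$$

Since $x^*$ is feasible, the condition $g_i(x^*,v)=0$ is equivalent to $g_i(x^*,v)\ge0$.

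**Lemma 2.1.** *Assume (A1)–(A4). Let $\mathcal V_i$ be convex, and let $g_i(x,\cdot)$ be concave for each $x\in U$. Then:*

- (i) *$\Gamma_i$ is convex.*
- (ii) *$\Gamma_i$ is weak\* closed if $\mathcal V_i$ is compact, or if $X$ is separable or reflexive.*

*Proof.* (i) For $j=1,2$, let $g_i(x^*,v^j)=0$ and $\xi^j\in\partial_xg_i(x^*,v^j)$. Put $(v,\xi):=\alpha(v^1,\xi^1)+(1-\alpha)(v^2,\xi^2)$, where $0\le\alpha\le1$. Concavity gives $g_i(x^*,v)\ge0$, so $g_i(x^*,v)=0$. For each $d\in X$, concavity and (A3) give

$$
g_i(x^*+td,v)\ge\alpha g_i(x^*+td,v^1)+(1-\alpha)g_i(x^*+td,v^2)\ge t\langle\xi,d\rangle+o(t)
$$

as $t\to0+$. Thus $g_i^0(x^*,v;d)\ge\langle\xi,d\rangle$ for all $d$, and $\xi\in\partial_xg_i(x^*,v)\subset\Gamma_i$.

(ii) The set $\Gamma_i$ is the projection to $B_L$ of

$$
G:=\{(v,\xi)\in\mathcal V_i\times B_L\mid g_i(x^*,v)\ge0,\ \ g_i^0(x^*,v;d)\ge\langle\xi,d\rangle\ \text{ for all } d\in X\}.
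$$

By (A1) and (2), $G$ is closed when $B_L$ has the weak\* topology. If $\mathcal V_i$ is compact, so are $G$ and $\Gamma_i$.

In any case $\Gamma_i$ is weak\* sequentially closed: if $(v^k,\xi^k)\in G$ and $\xi^k\to\xi$, then $(v,\xi)\in G$ for any cluster point $v$ of $(v^k)$. This suffices for separable $X$, where $B_L$ is weak\* metrizable. It also suffices for reflexive $X$, where norm closed convex subsets of $X^*$ are weak\* closed. □

## 3. The robust necessary optimality theorem

The feasible point $x^*$ is a *robust local minimizer* of (RP) if $f(x)\ge f(x^*)$ for all feasible $x$ near $x^*$. We write $\mathcal V_i(x^*)$ for the nonempty set of maximizers of $g_i(x^*,\cdot)$ on $\mathcal V_i$. The *extended nonsmooth Mangasarian–Fromovitz constraint qualification* of [10] reads

$$
\text{(ENMFCQ)}\qquad \exists\,\bar d\in X:\quad g_i^0(x^*,v;\bar d)<0\ \text{ for all } i \text{ and } v\in\mathcal V_i \text{ with } g_i(x^*,v)=0 .
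$$

**Theorem 3.1.** *Let $x^*$ be a robust local minimizer of (RP). Assume (A1)–(A4), and let each $\mathcal V_i$ be convex and either compact or sequentially compact, with $g_i(x,\cdot)$ concave for $x\in U$. Suppose that $\Gamma_1,\dots,\Gamma_m$ are weak\* closed, which is automatic if all $\mathcal V_i$ are compact or if $X$ is separable or reflexive.*

*Then there are $v_i\in\mathcal V_i(x^*)$ and $\lambda_0,\dots,\lambda_m\ge0$ with $\sum_{i=0}^m\lambda_i=1$ such that*

$$
0\in\lambda_0\partial f(x^*)+\sum_{i=1}^m\lambda_i\partial_xg_i(x^*,v_i),\qquad \lambda_ig_i(x^*,v_i)=0,\quad i=1,\dots,m. \tag{3}
$$

*Under (ENMFCQ) we have $\lambda_0>0$, so that after rescaling the multipliers (3) holds with $\lambda_0=1$.*

*Proof.* The automatic cases of closedness are Lemma 2.1(ii). Put $\Gamma_0:=\partial f(x^*)$ and $J:=\{i\in\{0,\dots,m\}\mid\Gamma_i\ne\emptyset\}$. The sets $\Gamma_i$ are convex, so the convex hull of their union is

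$$
K=\Big\{\sum_{i\in J}\lambda_i\xi_i\ \Big|\ \xi_i\in\Gamma_i,\ \lambda_i\ge0,\ \sum_{i\in J}\lambda_i=1\Big\}.
$$

**For each $d\in X$ there is $\xi\in K$ with $\langle\xi,d\rangle\ge0$.** If $f^0(x^*;d)\ge0$, then (1) provides such a $\xi$ in $\Gamma_0$. Otherwise $f(x^*+td)<f(x^*)$, and therefore $x^*+td$ is infeasible, for all small $t>0$. Hence there are a fixed index $i$, small positive numbers $t_k\to0$ and parameters $v^k\in\mathcal V_i$ such that

$$
g_i(x^*,v^k)\le0<g_i(x^*+t_kd,v^k).
$$

Let $s_k$ be the last zero of the continuous function $s\mapsto g_i(x^*+sd,v^k)$ on $[0,t_k]$. This function is positive on $(s_k,t_k]$, so the point $x^k:=x^*+s_kd$ satisfies

$$
g_i(x^k,v^k)=0,\qquad g_i^0(x^k,v^k;d)\ge0 .
$$

Let $v$ be a cluster point of $(v^k)$. Since $x^k\to x^*$, (A1) and (2) give $g_i(x^*,v)\ge0$ and $g_i^0(x^*,v;d)\ge0$. By the first inequality, $\partial_xg_i(x^*,v)\subset\Gamma_i\subset K$. By the second and (1), this set contains the required $\xi$.

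**The multipliers exist.** The $\Gamma_i$ are bounded and weak\* closed, hence weak\* compact. So is $K$, as a continuous image of the product of a simplex and the $\Gamma_i$, $i\in J$. The claim just proved and the separation theorem now give $0\in K$, say

$$
0=\sum_{i\in J}\lambda_i\xi_i,\qquad \xi_i\in\Gamma_i,\quad\lambda_i\ge0,\quad\sum_{i\in J}\lambda_i=1. \tag{4}
$$

For $i\in J\setminus\{0\}$, choose $v_i$ with $g_i(x^*,v_i)=0$ and $\xi_i\in\partial_xg_i(x^*,v_i)$. Feasibility of $x^*$ shows that $v_i\in\mathcal V_i(x^*)$. For $i\notin J$, take $\lambda_i=0$ and any $v_i\in\mathcal V_i(x^*)$. This proves (3).

Under (ENMFCQ), $\langle\xi_i,\bar d\rangle<0$ for all $i\in J\setminus\{0\}$. Pairing (4) with $\bar d$ then rules out $\lambda_0=0$. □

*Remark 3.2.* (i) Sequential compactness implies compactness for metrizable spaces, and also for subsets of a Banach space with the weak topology, by the Eberlein–Šmulian theorem. For such uncertainty sets, Theorem 3.1 gives [10, Theorem 3.3] exactly as stated there, in every Banach space $X$.

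(ii) The claim in the proof does not use closedness. Under the hypotheses of [10] alone, separation therefore still shows that $0$ lies in the weak\* closure of $K$.

(iii) In deriving (3), we used (A3), the convexity of $\mathcal V_i$ and the concavity of $g_i(x,\cdot)$ only to make $\Gamma_i$ convex. The conclusion thus holds under (A1), (A2) and (A4) whenever the $\Gamma_i$ are convex and weak\* closed; compare [10, Remark 3.4(ii)].

## 4. An example

The following problem has linear data and satisfies all the hypotheses printed in [10, Theorem 3.3], yet it has no multipliers. Thus closedness cannot be dropped from Theorem 3.1. The uncertainty set is a $\Sigma$-product (see [6]), a standard example of a sequentially compact space that is not compact.

**Example 4.1.** Let $T$ be the union of two disjoint uncountable sets $T_1$ and $T_2$. Take $X:=\ell^1(T)$, so that $X^*=\ell^\infty(T)$, and let $c\in X^*$ equal $1$ on $T_1$ and $2$ on $T_2$. With $m=1$, put

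$$
\mathcal V:=\{v\in[1,2]^T\mid v(\tau)=1\ \text{ for all but countably many }\tau\},
$$

$$
f(x):=-\langle c,x\rangle,\qquad g(x,v):=\langle v,x\rangle .
$$

Give the convex set $\mathcal V$ the weak\* topology, which on this bounded set is the topology of pointwise convergence. The terms of any sequence in $\mathcal V$ all equal $1$ outside one countable set, so a diagonal argument yields a subsequence converging in $\mathcal V$. Hence $\mathcal V$ is sequentially compact.

The function $g$ is bilinear, and

$$
|g(y,w)-g(x,v)|\le2\|y-x\|+|\langle w-v,x\rangle|,\qquad \partial_xg(x,v)=\{v\}.
$$

So (A1)–(A4) and the concavity assumption hold.

Let $x$ be feasible. Its support is countable, so the function $v$ equal to $c$ on that support and to $1$ elsewhere belongs to $\mathcal V$. Therefore $f(x)=-g(x,v)\ge0$, and $x^*=0$ is a global minimizer. Condition (ENMFCQ) holds with $\bar d$ the negative of any coordinate vector.

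Condition (3) would require $\lambda_0c=\lambda_1v$ for some $v\in\mathcal V$. Each of $T_1$ and $T_2$ contains a point where $v=1$. Evaluating at these points gives $\lambda_0=\lambda_1$ and $2\lambda_0=\lambda_1$, which contradicts $\lambda_0+\lambda_1=1$.

Here $\Gamma_1=\mathcal V$ is weak\* sequentially closed but not weak\* closed, since its closure $[1,2]^T$ contains $c$.
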